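\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\prob}[1]{{\rm Prob}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{An Elementary Proof of the Benford Series for the Inverse Gamma Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{11K06, 60E10 (primary), 33B15, 62E15 (secondary)}
\keywords{Benford's Law, inverse gamma distribution, fractional part, truncation error}

\begin{document}

\begin{abstract}
Durst, Huynh, Lott, Miller, Palsson, Touw and Vriend used Poisson summation to
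expand the deviation of the inverse gamma distribution from Benford's Law in a
series of gamma values. We prove their expansion, for all positive parameters
and every base $B>1$, by taking expectations in the Taylor series of
$\log(1-w)$. The proof needs no sum over orders of magnitude and no convergence
or uniqueness theorem for Fourier series. We also show, by an example in base
$10$, that their accompanying bound on the truncation error is false as stated,
and we replace it with an exponentially decaying bound valid for all parameters.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Motivation}

Fix a base $B>1$ and write $\{y\}=y-\lfloor y\rfloor$ for the fractional part of
a real number $y$. The \textit{significand} of $x>0$ is
$S_B(x)=B^{\{\log_B x\}}\in[1,B)$. When $B$ is an integer, the integer part of
$S_B(x)$ is the leading digit of $x$. In a wide range of data small leading
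digits are more common than large ones, and the standard model for this is the
following.

\begin{defn}[Benford's Law]
A positive random variable $X$ is Benford in base $B$ if
\begin{equation}
\prob{S_B(X)\le s} \ = \ \log_B s \qquad (1\le s<B).
\end{equation}
\end{defn}

Many familiar distributions nearly satisfy this law, and one would like an exact
formula for the discrepancy. Cuff, Lewis and Miller \cite{CLM} gave one for the
Weibull distribution. Durst et al.\ \cite{Du}, prompted by a question about
fabricated protein structures, gave one for the inverse gamma distribution, and
Bi, Durmi\'c and Miller \cite{BDM} later treated the generalized gamma
distribution. The method is to split the probability into an infinite sum over
the intervals $[B^n,B^{n+1})$, differentiate that sum, and transform the result
by Poisson summation. This calls for uniform convergence of the differentiated
sum and for decay of the summand and its first two derivatives.

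The shortest earlier route known to us wraps the density of $\log_B X$ around the
circle and identifies its Fourier coefficients with values of the Mellin
transform of the density of $X$; see \cite[Section 2]{JKKKM} and
\cite[Section 2]{Be}. One must then show that the wrapped density equals its
Fourier series. This is done by checking its regularity and quoting a convergence
theorem, or by checking that the coefficients are summable and quoting a
uniqueness theorem. The purpose of this note is to dispense with both the wrapped
density and these theorems.

\subsection{Results}

Let $\alpha,\beta>0$, and let $X$ have the inverse gamma density
\begin{equation}\label{eq:density}
\frac{\beta^\alpha}{\Gamma(\alpha)}\,x^{-\alpha-1}e^{-\beta/x} \qquad (x>0).
\end{equation}
Throughout the paper we put
\begin{equation}
Y \ = \ \log_B X, \qquad F_B(z) \ = \ \prob{\{Y\}\le z}, \qquad
\tau \ = \ \frac{2\pi}{\log B}.
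\end{equation}
Benford behavior would mean that $F_B(z)=z$ on $[0,1]$. The main theorem of
\cite{Du}, Theorem 2.4 there, is an explicit series for $F_B'(z)-1$ when $B\ge3$
is an integer. We prove it for every real $B>1$. The proof rests on the identity
\begin{equation}\label{eq:idea}
F_B(z)-z \ = \ \E\{Y-z\}-\E\{Y\} \qquad (0\le z\le 1)
\end{equation}
and on the fact that, for non-integer $u$, the number $\pi(\{u\}-\frac12)$ is the
imaginary part of $\log(1-e^{2\pi iu})$. Besides the Taylor series of the
logarithm, we use only Euler's integral, the recurrence $\Gamma(s+1)=s\Gamma(s)$,
and the usual rules for exchanging limits. There is a single estimate, and it
takes one line.

The ingredients are classical. Characteristic functions were applied to leading
digits by Pinkham \cite{Pi}, and Herschkorn \cite{He} expresses the distribution,
density and moments of a fractional part in terms of them. The series for $\{u\}$
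goes back to Euler, and the device of summing it with a factor $r^k$ is Abel's.
Averaging the expansion of a step function is how Gil-Pelaez \cite{GP} inverts a
characteristic function on the line. The closest work is that of Janson, whose
formula \cite[(2.6)]{Ja} contains our intermediate identity \eqref{eq:mean}. He
derives it by combining Fej\'er's theorem with dominated convergence and then
differentiating the characteristic function of a rounded variable. Our
contribution is the direct route from the logarithm, through \eqref{eq:idea}, to
the theorem of \cite{Du}. No result of these papers is assumed.

Section \ref{sec:series} contains the whole proof. Section \ref{sec:tail} concerns
the tail of the series. The estimate given for it in \cite[Theorem 3.1]{Du} cannot
be reproved, since all three of its parts fail for $B=10$, $\alpha=50$ and
$\beta=1$. We prove a substitute and then give the counterexample. In Section
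\ref{sec:analysis} we check that, in base $10$ with $\alpha\ge0.1$ and
$\beta\ge1$, the cutoff used for the plots in \cite{Du} nevertheless achieves the
accuracy $0.001$ claimed there.

\section{Series representation for $F_B'(z)$}\label{sec:series}

Below, $\arg$ is the principal argument, and derivatives at $z=0$ and $z=1$ are
one-sided.

\begin{thm}\label{thm:series}
Let $\alpha,\beta>0$ and $B>1$. Then $F_B$ is continuously differentiable on
$[0,1]$, and
\begin{equation}\label{eq:series}
F_B'(z) \ = \ 1+\frac{2}{\Gamma(\alpha)}\sum_{k=1}^\infty
\Re\left(e^{2\pi ik(\log_B\beta-z)}\,
\Gamma\left(\alpha-\frac{2\pi ik}{\log B}\right)\right).
\end{equation}
The series converges absolutely and uniformly.
\end{thm}

\begin{proof}
For $k\ge1$, the substitution $t=\beta/x$ in \eqref{eq:density} gives
\begin{equation}\label{eq:ck}
c_k \ := \ \E\, e^{2\pi ikY} \ = \ \E\, X^{ik\tau}
\ = \ \frac{1}{\Gamma(\alpha)}\int_0^\infty(\beta/t)^{ik\tau}\,t^{\alpha-1}e^{-t}\,dt
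\ = \ \beta^{ik\tau}\,\frac{\Gamma(\alpha-ik\tau)}{\Gamma(\alpha)}.
\end{equation}
With $s=\alpha-ik\tau$ we have
$|\Gamma(s)|=|\Gamma(s+2)|/|s(s+1)|\le\Gamma(\alpha+2)/(k\tau)^2$, so
$\sum|c_k|<\infty$.

For $0<r<1$, the series $\log(1-w)=-\sum_{k\ge1}w^k/k$ converges uniformly on
$|w|=r$. Set $w=re^{2\pi i(Y-z)}$, and take imaginary parts and expectations:
\begin{equation}\label{eq:abel}
\E\arg\left(1-re^{2\pi i(Y-z)}\right)
\ = \ -\Im\sum_{k=1}^\infty\frac{r^kc_k}{k}\,e^{-2\pi ikz}.
\end{equation}
The angle on the left lies in $(-\pi/2,\pi/2)$. As $r\to1$ it tends almost surely
to $\pi(\{Y-z\}-\frac12)$, because
$1-e^{2\pi iu}=2\sin(\pi u)\,e^{i\pi(u-1/2)}$ and $u=\{Y-z\}$ lies in $(0,1)$
almost surely. Bounded convergence on the left and $\sum|c_k|<\infty$ on the right
therefore give
\begin{equation}\label{eq:mean}
\E\{Y-z\} \ = \ \frac12-\Im\sum_{k=1}^\infty\frac{c_k}{\pi k}\,e^{-2\pi ikz}.
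\end{equation}

For $z\in[0,1]$, the quantity $z+\{Y-z\}-\{Y\}$ equals $1$ if $\{Y\}<z$ and $0$
otherwise. Since $Y$ has no atoms, its expectation is $F_B(z)$. This is
\eqref{eq:idea}, and with \eqref{eq:mean} it yields
\begin{equation}\label{eq:cdf}
F_B(z) \ = \ z+\Im\sum_{k=1}^\infty\frac{c_k}{\pi k}\left(1-e^{-2\pi ikz}\right).
\end{equation}
As $\sum|c_k|<\infty$, the differentiated series converges absolutely and
uniformly. Hence $F_B'(z)=1+2\Re\sum_{k\ge1}c_ke^{-2\pi ikz}$, which by
\eqref{eq:ck} is \eqref{eq:series}.
\end{proof}

\begin{rem}
Formula \eqref{eq:cdf} is the expansion \cite[(4.1)]{Du} used there for
computation. Since $B^{i\tau}=1$, it also shows that $F_B$ is the same for $\beta$
and for $B\beta$, which is \cite[Lemma 2.1]{Du}.
\end{rem}

\section{Bounding the truncation error}\label{sec:tail}

For an integer $M\ge1$, dropping the terms with $k\ge M$ from \eqref{eq:series}
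produces the error
\begin{equation}\label{eq:tail}
E_M(z) \ := \ 2\Re\sum_{k=M}^\infty c_ke^{-2\pi ikz}.
\end{equation}
This is the two-sided tail of \cite{Du}, with the terms $k$ and $-k$ combined. We
estimate it by the standard device of giving Euler's integral a complex scale.

\begin{thm}\label{thm:tail}
Let $\alpha,\beta>0$ and $B>1$. Choose $0<\theta<\pi/2$ and put
$q=e^{-2\pi\theta/\log B}$.
\begin{enumerate}
\item For every integer $M\ge1$,
\begin{equation}\label{eq:bounds}
\frac{|\Gamma(\alpha-iM\tau)|}{\Gamma(\alpha)} \ \le \ \max_{z\in[0,1]}|E_M(z)|
\ \le \ \frac{2q^M}{(1-q)(\cos\theta)^{\alpha}}.
\end{equation}
\item Given $\epsilon>0$, we have $|E_M(z)|<\epsilon$ on $[0,1]$ for every integer
$M\ge1$ with
\begin{equation}
M \ > \ \frac{\log B}{2\pi\theta}\,
\log\frac{2}{\epsilon\,(1-q)(\cos\theta)^{\alpha}}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
If $\Re s>0$ and $\Re w>0$, then
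\begin{equation}
w^{-s}\,\Gamma(s) \ = \ \int_0^\infty t^{s-1}e^{-wt}\,dt.
\end{equation}
Indeed, this is a change of variables for $w>0$, and both sides are holomorphic in
$w$. Take $s=\alpha-ik\tau$ and $w=e^{-i\theta}$. The left side has modulus
$q^{-k}|\Gamma(s)|$, and the right side has modulus at most
$\int_0^\infty t^{\alpha-1}e^{-t\cos\theta}\,dt=\Gamma(\alpha)(\cos\theta)^{-\alpha}$.
Thus $|c_k|\le q^k(\cos\theta)^{-\alpha}$, and summing over $k\ge M$ gives the
upper bound. The lower bound holds because
$c_M=\int_0^1E_M(z)e^{2\pi iMz}\,dz$. Part (2) follows by solving for $M$ in the
upper bound.
\end{proof}

We compare this with \cite[Theorem 3.1]{Du}, where $1\le\beta<B$. Its first part
asserts that
\begin{equation}\label{eq:oldbound}
|E_M(z)| \ \le \ \frac{B^{\alpha(1-z)}\beta}{\Gamma(\alpha)}
\left(\int_{B^M}^\infty e^{-x}x^{\alpha-1}\,dx+\frac{B^{-M\alpha}}{\alpha}\right)
\qquad(0\le z\le1).
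\end{equation}
Its second part is the weaker inequality with $B^\alpha$ in place of
$B^{\alpha(1-z)}$. Its third part asserts that $|E_M(z)|<\epsilon$ on $[0,1]$
whenever
\begin{equation}\label{eq:oldcutoff}
M \ > \ \max\left(\alpha+1,\
\log_B\frac{2B^\alpha\beta}{\epsilon\,\Gamma(\alpha)}\right).
\end{equation}
The argument given there bounds a tail of one side of the Poisson summation
formula by a tail of the other side, although the formula equates only the
complete sums.

\begin{prop}\label{prop:counter}
All three assertions fail for $B=10$, $\alpha=50$, $\beta=1$, $M=52$ and
$\epsilon=1/\Gamma(50)$.
\end{prop}

\begin{proof}
Each assertion would imply that $\Gamma(50)|E_{52}(z)|<1$ on $[0,1]$. For the
first two, note that $e^{-x}x^{49}\le x^{-2}$ for $x\ge10^{52}$, so the bracket in
\eqref{eq:oldbound} is less than $2\cdot10^{-52}$, while $B^\alpha\beta=10^{50}$.
For the third, the right side of \eqref{eq:oldcutoff} equals $51$.

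Now let $y=52\tau=104\pi/\log10$, so that $141<y<142$. The classical identity
$|\Gamma(1-iy)|^2=\pi y/\sinh(\pi y)$ (see \cite[(5.4.3)]{DLMF}) gives
$|\Gamma(1-iy)|\ge e^{-\pi y/2}$. By the lower bound in \eqref{eq:bounds} and $49$
applications of the recurrence,
\begin{equation}
\Gamma(50)\max_{z\in[0,1]}|E_{52}(z)| \ \ge \ |\Gamma(50-iy)|
\ \ge \ y^{49}e^{-\pi y/2} \ > \ 141^{49}e^{-71\pi}.
\end{equation}
Since $141^{49}>10^{105}$ and $e^{-71\pi}>10^{-97}$, the last quantity exceeds
$10^8$.
\end{proof}

\begin{rem}
The example is not isolated. For fixed $\alpha$, Stirling's formula
\cite[(5.11.9)]{DLMF} states that
$|\Gamma(\alpha-iy)|\sim\sqrt{2\pi}\,y^{\alpha-1/2}e^{-\pi y/2}$ as $y\to\infty$.
Taking $M$th roots in \eqref{eq:bounds}, and letting first $M\to\infty$ and then
$\theta\to\pi/2$, we obtain
\begin{equation}
\lim_{M\to\infty}\ \max_{z\in[0,1]}|E_M(z)|^{1/M} \ = \ e^{-\pi^2/\log B}.
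\end{equation}
So the ratio $q$ in Theorem \ref{thm:tail} can be taken arbitrarily close to the
true one. The right side of \eqref{eq:oldbound}, by contrast, is
$O(B^{-M\alpha})$. That inequality therefore fails for all large $M$ whenever
$\alpha>(\pi/\log B)^2$, and in base $10$ this includes every $\alpha\ge1.87$.
\end{rem}

\section{Numerical accuracy in base $10$}\label{sec:analysis}

For $B=10$ and $\theta=\pi/3$ we have $q<1/17$, so Theorem \ref{thm:tail} gives
\begin{equation}\label{eq:ten}
|E_M(z)| \ \le \ \frac{17}{8}\cdot\frac{2^\alpha}{17^M}
\end{equation}
for all $\alpha,\beta>0$. Integrating over $[0,z]$, we see that the same bound
holds for the error made in dropping the terms with $k\ge M$ from \eqref{eq:cdf}.

The contour plots in \cite[Figure 1]{Du} cover $0.1\le\alpha\le50$ and were
computed with the cutoff \eqref{eq:oldcutoff} at $\epsilon=0.001$. Proposition
\ref{prop:counter} involves a far smaller tolerance, and at $0.001$ the cutoff is
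in fact adequate.

\begin{prop}
Let $B=10$, $\alpha\ge0.1$, $\beta\ge1$ and $\epsilon=0.001$. If the integer $M$
satisfies \eqref{eq:oldcutoff}, then $|E_M(z)|<\epsilon$ on $[0,1]$.
\end{prop}

\begin{proof}
By convexity, $\Gamma\le1$ on $[1,2]$. If $\alpha\le1$, then
$\Gamma(\alpha)=\Gamma(\alpha+1)/\alpha\le10$, so $M>\log_{10}200$. Hence $M\ge3$,
and the right side of \eqref{eq:ten} is at most $1/1156$.

If $\alpha>1$, then $M\ge4$. This follows from the second entry of the maximum in
\eqref{eq:oldcutoff} when $\alpha\le2$, and from the first when $\alpha>2$. As
$\alpha<M-1$, the right side of \eqref{eq:ten} is less than
$\frac{17}{16}(2/17)^M\le17^{-3}$.
\end{proof}

\end{document}
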